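\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Reg}{Reg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Two Shuffled Messages Miss Central Accuracy for Additive\\ and for Strongly Collusion-Resistant Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim (CCS 2020) showed that a constant number of shuffled messages per user suffices to sum real numbers privately with the mean squared error (MSE) $O(1/\eps^2)$ of the central model. They asked for a proof that two messages do not suffice. We give one for two classes of protocols. For $\eps\le1$, $\delta\le c\eps^4$ and $n\ge\mathrm{poly}(\log(1/\delta)/\eps)$ users, we prove that two messages force MSE
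\[
\Omega\left(\frac{\log(1/\delta)}{\eps}+\frac{\log\log(1/\delta)}{\eps^2}\right)
\]
whenever the analyzer adds up weights attached to the messages, over the reals or modulo some $q\ge n$. The randomizer and the message space are unrestricted. The same bound, multiplied by $N/n$, holds for \emph{every} analyzer if a protocol for $N$ users must stay private when only $n$ of them are honest, provided $N/n\ge Cd^8/\delta$, where $d$ is the number of possible messages.

Neither term can be improved. We give a two-message protocol that meets the bound up to a constant factor when $\eps$ is constant and when $\eps\le1/\log(1/\delta)$, and up to a factor $O(\log\log(1/\delta))$ in between. In particular, for constant $\eps$ and inverse polynomial $\delta$, the optimal MSE with two messages and an additive analyzer is $\Theta(\log n)$. The case of arbitrary analyzers with no collusion requirement remains open.
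\end{abstract}

\section{Introduction}

The shuffle model of differential privacy \cite{Bittau,Cheu,Erl} places an anonymous channel between the users and an untrusted analyzer. Every message has to pass through this channel, so a basic question is how accuracy depends on the number of messages per user. The standard test case is real summation, where $n$ users hold $x_1,\dots,x_n\in[0,1]$ and the analyzer estimates $\sum_i x_i$. A trusted curator achieves mean squared error (MSE) $O(1/\eps^2)$ \cite{DMNS}.

With one message per user, the optimal MSE is $\Theta(n^{1/3})$ for fixed privacy parameters \cite{Blanket}. With $O(1+\log(1/\delta)/\log n)$ messages, the MSE of the curator is attainable \cite{BBGN,GMPV} by means of the secure summation protocol of Ishai, Kushilevitz, Ostrovsky and Sahai (IKOS) \cite{IKOS}. The analysis in \cite{BBGN} needs at least four messages.

Balle, Bell, Gasc\'on and Nissim \cite{BBGN} also gave a two-message protocol with MSE $O_{\eps,\delta}(n^{1/9})$. They left two problems about this case: to decide whether that rate is tight, and to prove that constant error needs more than two messages.

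The second problem has two obstacles. The lower bounds of \cite{GMPV} concern secure summation, whereas a differentially private protocol may reveal much more than the sum. Also, central accuracy is possible with $1+o(1)$ messages per user \emph{on average} \cite{GKMPS}. A lower bound must therefore use the fact that no user ever sends a third message.

\subsection{Our Contributions}

Throughout, logarithms are natural, $c$ and $C$ denote small and large absolute constants, and
\[
T=\log(1/\delta),\qquad \Phi=\frac{T}{\eps}+\frac{\log T}{\eps^2}\enspace.
\]
In this overview, $\eps\le1$, $\delta\le c\eps^4$, and $n$ is at least a fixed polynomial in $T/\eps$. Formal statements are in Section~\ref{sec:results}.

Our first contribution is the lower bound $\Omega(\Phi)$ for two-message protocols with an \emph{additive} analyzer. Such an analyzer gives each message a weight and outputs the total, possibly reduced modulo some $q\ge n$. The summation protocols of \cite{Cheu,Blanket,GKMPS} and both protocols of \cite{BBGN} have this form. The bound allows any randomizer and messages of any length, and it holds already for binary inputs. So in this class two messages lose an unbounded factor against the curator as $\delta\to0$, for every $\eps\le 1$.

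Our second contribution removes the restriction on the analyzer for protocols that resist large coalitions. Suppose there are $N$ users, and privacy must hold as long as $n$ of them are honest. The IKOS approach then gives MSE $O(N/(n\eps^2))$. We show that every two-message protocol with $d$ possible messages has MSE $\Omega((N/n)\Phi)$ once $N/n\ge Cd^8/\delta$. For messages of $O(\log n)$ bits and inverse polynomial $\delta$, this asks for $N$ to be a large enough polynomial in $n$.

Our third contribution shows that $\Phi$ is the right expression. We give a two-message protocol with a linear analyzer whose MSE is $O(\Phi)$ when $\eps$ is constant and when $\eps\le1/T$, and is always $O(\Phi\log T)$. With $N$ users these bounds are multiplied by $N/n$. Thus the rate $n^{1/9}$ is not tight. Moreover, for $\eps\le 1/T$, the price of stopping at two messages in either class is a factor $\Theta(\log\log(1/\delta))$.

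\paragraph{What is not proved.} We do not rule out a two-message protocol with central accuracy that has a non-additive analyzer and falls outside the collusion regime above. The lower bound problem of \cite{BBGN} is resolved here only for the two stated classes.

\subsection{Related Work}

The closest earlier lower bounds are due to Ghazi, Kumar, Manurangsi and Pagh \cite{GKMP}. They show that single-message binary summation has MSE $\Omega(\log n)$ for inverse polynomial $\delta$. They also show that unary protocols with non-negative infinitely divisible noise have MSE $\Omega_\eps(T)$. Ghazi et al.\ \cite{Pure} bound the communication of pure differentially private summation by comparing moment generating functions. Our Lemma~\ref{lem:tilt} is a version of that comparison for $\delta>0$. The new steps in our lower bound are the test statistics, which exploit the limit of two messages.

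Our protocol uses several known tools: the privacy blanket \cite{Blanket}, binomial noise \cite{DKMMN}, amplification by subsampling \cite{KLNRS}, and hiding among users with the same output distribution \cite{FMT}. The protocols of \cite{GKMP,GKMPS,LWY} obtain noise from a few users who send extra messages. We also obtain it from a few users, but each of them must fit both the noise and their own input into two messages.

\section{The Shuffle Model of Differential Privacy}

\subsection{Two-Message Protocols}

Distributions $P$ and $Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$.

A two-message protocol consists of a randomizer $\cR:[0,1]\to\Y^2$ and an analyzer. All users run $\cR$ with independent private coins. The analyzer's \emph{view} is the multiset of all messages. The randomizer is \emph{$(\eps,\delta)$-DP for $n$ users} if the views on any two datasets of size $n$ that differ in one entry are $(\eps,\delta)$-indistinguishable. The MSE of a protocol is the supremum over datasets of the expected squared difference between its output and $\sum_i x_i$.

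\begin{definition}
An analyzer for $n$ users is \emph{additive} if there are $w:\Y\to\R$, $w_0\in\R$ and a real $q\ge n$ such that its output is always congruent modulo $q$ to $w_0+\sum_y w(y)$. The sum is over the view, with multiplicity. The analyzer is \emph{linear} if its output equals this quantity.
\end{definition}

\subsection{Observations About the Model}

\paragraph{Parallel shufflers.} In the parallel model of \cite{BBGN}, first and second messages are shuffled separately. This is the special case where they come from disjoint parts of $\Y$. Our lower bounds hold for a single shuffler, and our protocol works with parallel shufflers, so all results apply to both models. Users who send fewer than two messages can be padded with a dummy message of weight zero.

\paragraph{Collusion.} Suppose $N\ge n$ users run $\cR$, and up to $N-n$ of them may drop out or collude with the analyzer. Privacy for the remaining users is then equivalent to $\cR$ being DP for $n$ users, since adding independent messages is post-processing. This is the setting of robust shuffle privacy \cite{BCJM}.

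\section{Private Summation with Two Messages}\label{sec:results}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Reference & Messages per user & MSE\\\hline
\cite{Blanket} & $1$ & $\Theta_{\eps,\delta}(n^{1/3})$\\
\cite{BBGN} & $2$ & $O_{\eps,\delta}(n^{1/9})$\\
\cite{BBGN,GMPV} & $O(1+T/\log n)$ & $O(1/\eps^2)$\\
\cite{GKMPS} & $1+o(1)$ on average & $O(1/\eps^2)$\\\hline
This paper, additive, constant $\eps$ & $2$ & $\Theta(\log(1/\delta))$\\
This paper, additive, $\eps\le1/T$ & $2$ & $\Theta(\log\log(1/\delta)/\eps^2)$
\end{tabular}
\caption{Real summation in the shuffle model. The last two rows assume $\delta\le c\eps^4$ and $n\ge C(T/\eps)^{20}$.}
\label{tab:results}
\end{table}

\subsection{Our Results}

Table~\ref{tab:results} compares the following theorems with earlier work.

\begin{theorem}[Additive analyzers]\label{thm:add}
Let $0<\eps\le1$, $0<\delta\le c\eps^4$ and $n\ge CT/\eps^3$. Every two-message protocol that is $(\eps,\delta)$-DP for $n$ users and has an additive analyzer has MSE $\Omega(\Phi)$, even on inputs from $\{0,1\}^n$.
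\end{theorem}

\begin{theorem}[Arbitrary analyzers under collusion]\label{thm:any}
Let $\eps,\delta,n$ be as in Theorem~\ref{thm:add}. Let $\cR$ be a two-message randomizer with $|\Y|=d$ that is $(\eps,\delta)$-DP for $n$ users. If $N\ge Cnd^8/\delta$ users run $\cR$, then every analyzer has MSE $\Omega((N/n)\Phi)$, even on inputs from $\{0,1\}^N$.
\end{theorem}

\begin{theorem}[Protocol]\label{thm:up}
Let $0<\eps\le1$, $0<\delta\le1/e$, $n\ge C(T/\eps)^{20}$ and $b=1+\log\min\{T,1/\eps\}$. There is a two-message protocol in the parallel shuffle model, with messages of $O(\log n)$ bits and a linear analyzer, that is $(\eps,\delta)$-DP for $n$ users. When run by any $N\ge n$ users, it is unbiased and has MSE
\[
O\left(\frac Nn\cdot b\cdot\left(\frac T\eps+\frac1{\eps^2}\right)\right)\enspace.
\]
A dishonest user who sends any two valid messages moves the output by $O(b/\eps)$.
\end{theorem}

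\paragraph{Why two messages are special.} Suppose a user's messages have weights $s$ and $s'$. View them as the interval from $-s'$ to $s$, whose signed length $s+s'$ is the user's input plus noise. For any odd function $\phi$, the quantity $\phi(s)+\phi(s')$ is the increment of $\phi$ along this interval. The attacker can sum these increments over all users without knowing which messages belong together. If $\phi$ is Lipschitz, the new statistic is no noisier on the all-zero dataset than the estimate itself. If $\phi$ is also bounded, the statistic has Poisson-like tails. Such tails are too light to give a small $\delta$ at a small variance. With three weights there is no such interval: $s+s'+s''\approx0$ does not make $\phi(s)+\phi(s')+\phi(s'')$ small.

\section{The Lower Bound}

Both lower bounds follow from a statement about the randomizer alone. Write $\|r\|$ for the distance from $r$ to $q\Z$.

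\begin{proposition}\label{prop:core}
Let $\eps,\delta,n$ be as in Theorem~\ref{thm:add}, and let $\cR$ be $(\eps,\delta)$-DP for $n$ users on binary inputs. Suppose that $q\ge n$ and $w:\Y\to\R$ satisfy
\begin{equation}\label{eq:peruser}
\E_{(y,y')\sim\cR(x)}\|w(y)+w(y')-x\|^2\le V/n\qquad\text{for }x\in\{0,1\}\enspace.
\end{equation}
Then $V=\Omega(\Phi)$.
\end{proposition}

Since $\Phi\le2T/\eps^2$, we may assume $V\le T/\eps^2$, and hence $V/n\le\eps/C$. For a user with input $x$, let $Y_x$ be a representative of $w(y)+w(y')$ modulo $q$ that is nearest to $x$. Put $s=w(y)$ and $s'=Y_x-s$. Then $s'\equiv w(y')\pmod q$ and $\E(Y_x-x)^2\le V/n$. Let $P_t$ be the law of the view on the dataset with $t$ ones and $n-t$ zeros.

\subsection{Bounded Statistics}

\begin{lemma}\label{lem:tilt}
Let $\phi$ be odd, $q$-periodic and $\alpha$-Lipschitz, with $|\phi|\le D/2$. Let $X_x=\phi(w(y))+\phi(w(y'))$ for $(y,y')\sim\cR(x)$. If $\log\E e^{X_1}\ge\E X_0+3\eps$, then $4D+e^{4D}\alpha^2V\ge T/2$.
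\end{lemma}

\begin{proof}
We have $|X_0|=|\phi(s)-\phi(-s')|\le\alpha|Y_0|$, so $n\E X_0^2\le v:=\alpha^2V$. If $e^{2D}v>\eps n$ we are done, because $\eps n\ge T$. Otherwise
\[
m:=\E e^{X_0}\le e^{\E X_0}(1+e^{2D}v/n)\le e^{\E X_0+\eps}\enspace,
\]
and so $\E e^{X_1}\ge e^{2\eps}m$.

Let $G=\exp(\sum_y\phi(w(y)))$, which is a function of the view. The measure $(P_1-e^\eps P_0)_+$ has mass at most $\delta$ and is dominated by $P_1$. By Cauchy--Schwarz,
\[
\E_{P_1}G\le e^\eps\E_{P_0}G+\sqrt{\delta\,\E_{P_1}G^2}\enspace.
\]
Divide by $\E_{P_0}G=m^n$ and use $e^{2\eps}-e^\eps\ge\eps$. This gives
\[
\frac{\eps^2}{\delta}\le\frac{\E e^{2X_1}}{m^2}\left(1+\frac{\Var(e^{X_0})}{m^2}\right)^{n-1}\le\exp(4D+e^{4D}v)\enspace,
\]
where we used $m\ge e^{-D}$ and $\Var(e^{X_0})\le\E(e^{X_0}-1)^2\le e^{2D}v/n$. Finally, $\eps^2/\delta\ge e^{T/2}$.
\end{proof}

\subsection{The Term \texorpdfstring{$T/\eps$}{T/epsilon}}

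\begin{lemma}\label{lem:first}
In the setting of Proposition~\ref{prop:core}, $V=\Omega(T/\eps)$.
\end{lemma}

\begin{proof}
Choose a multiple $\omega$ of $2\pi/q$ in $[1/2,1]$. For a user with input $1$ and $\omega'\in\{\omega,2\omega\}$,
\[
\sin(\omega's)+\sin(\omega's')=2\sin(\omega'Y_1/2)\cos(\omega'(s-s')/2)\enspace.
\]
With probability at least $0.96$ we have $Y_1\in[1/2,3/2]$. In that case $\sin(\omega'Y_1/2)\ge\sin(1/8)>0.12$ for both values of $\omega'$. Also $\cos^2z+\cos^22z\ge7/16$ for all $z$. So for one value of $\omega'$, the displayed quantity has second moment at least $0.01$.

Take $\phi(r)=\theta\sin(\omega'r)$ with $\theta=\pm110\sqrt\eps$. For the better choice of sign,
\[
\E e^{X_1}\ge\E\cosh X_1\ge1+\theta^2/200\ge e^{4\eps}\enspace.
\]
The function $\phi$ is $\alpha$-Lipschitz with $\alpha=220\sqrt\eps$, so $\E X_0\le\alpha\sqrt{V/n}\le\eps$. Lemma~\ref{lem:tilt} with $D=220$ gives $O(1+\eps V)\ge T/2$. The claim follows because $T\ge\log(1/c)$ is large.
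\end{proof}

\subsection{The Term \texorpdfstring{$\log T/\eps^2$}{log T/epsilon squared}}

\begin{lemma}\label{lem:second}
In the setting of Proposition~\ref{prop:core}, if $\eps\le10^{-5}$ then $V=\Omega(\log T/\eps^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:second}, and we outline it here. Write $V=\beta/\eps^2$ and cut the line into blocks of length about $1/\eps$. Suppose first that the intervals of users with input $1$ concentrate on $O(\beta)$ blocks. Then a function bounded by $O(\beta)$ meets the hypothesis of Lemma~\ref{lem:tilt}, and $e^{O(\beta)}\ge T/2$.

Otherwise the intervals are spread out, and long noise intervals might hide them. We remove that noise by reducing the total length in each block modulo the block length. A long interval then affects only the two blocks that contain its ends. The resulting nonlinear statistic violates group privacy unless $\beta=\Omega(T)$.

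For $\eps>10^{-5}$ we have $\Phi=O(T/\eps)$. So Lemmas~\ref{lem:first} and~\ref{lem:second} prove Proposition~\ref{prop:core}.

\subsection{From Analyzers to Weights}

It remains to obtain \eqref{eq:peruser} from an accurate analyzer. For a linear analyzer this follows from independence of the users. The next lemma also handles reduction modulo $q$.

\begin{lemma}\label{lem:mod}
If an additive analyzer has MSE at most $V\le n$ on binary inputs and $n\ge C$, then \eqref{eq:peruser} holds for some $w$, with $20V$ in place of $V$.
\end{lemma}

Theorem~\ref{thm:add} follows, since an MSE above $n$ is already $\Omega(\Phi)$.

For Theorem~\ref{thm:any} we fit $w$ by least squares. The residual of this fit describes a way to change the inputs and re-pair the messages that leaves the view unchanged but moves the sum. If the residual is large and the population is large, no analyzer can be accurate. Both arguments are in Appendix~\ref{app:red}.

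\section{A Protocol Attaining the Bound}\label{sec:protocol}

Most users send an interval whose length is their input, placed at a random position on a line of length $M$. A few users act as \emph{helpers}. A helper's second message is noise, and their first message carries a coarse version of their input. Most helpers move a point by one small step, which produces nearly Gaussian noise along the line. Occasionally a helper moves a point across the whole line. These long jumps thicken the tails, and the Gaussian noise hides whether they occurred.

\subsection{The Randomizer and the Analyzer}

Let $\kappa=\min\{T,1/\eps\}$, so that $b=1+\log\kappa\le\kappa$. Set
\begin{gather*}
\lambda=\lceil T+1/\eps\rceil,\quad M=\lceil2b/\eps\rceil,\quad p=\lceil n^{0.3}\rceil,\quad p'=\lceil n^{0.2}\rceil,\quad K=Mp,\quad H=4\lambda p,\\
\gamma=\frac{4H(K+2)}{n},\qquad\rho=\frac{T}{\kappa^2H},\qquad\xi=\frac{(p+1)T}{\eps n}\enspace.
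\end{gather*}
A second message is a pair $(i,f)$, with a \emph{cell} $i\in\{0,\dots,K\}$ and a \emph{fine position} $f\in\{0,\dots,p'-1\}$. On input $x$, the randomizer proceeds as follows.
\begin{enumerate}
\item Let $\bar x=\lfloor xpp'\rfloor+\Ber(xpp'-\lfloor xpp'\rfloor)$. Write $\bar x=gp'+f$ with $0\le f<p'$.
\item With probability $1-\gamma$, be \emph{regular}. Draw an offset $a$ uniformly from $\{0,\dots,K-p\}$. Send $a$ and $(a+g,f)$.
\item Otherwise, be a \emph{helper}.
\begin{enumerate}
\item Let $r=g+\Ber(f/p')$. With probability $\xi$, resample $r$ uniformly from $\{0,\dots,p\}$.
\item Draw a label $\ell$ uniformly from $\{1,\dots,K,+,-\}$.
\item If $\ell$ is a number, draw $i$ uniformly from $\{\ell-1,\ell\}$. If $\ell=+$, let $i=K\cdot\Ber(\rho)$. If $\ell=-$, let $i=K-K\cdot\Ber(\rho)$.
\item Draw a uniform fine position $f'$. Send $(\ell,r)$ and $(i,f')$.
\end{enumerate}
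\end{enumerate}
The analyzer outputs the sum of the weights
\[
w(a)=-\frac ap,\qquad w(\ell,r)=\frac{r/p-\xi/2}{1-\xi}-\mu_\ell
\]
of the first messages and the weights $w(i,f)=(ip'+f)/(pp')$ of the second messages. Here $\mu_\ell$ is the expected weight of the second message of a helper with label $\ell$.

\subsection{Proof Outline}

Write $P\approx Q$ for $(O(\eps),O(\delta))$-indistinguishability. This relation is preserved by post-processing, by mixtures, and by chaining a constant number of steps. It suffices to prove privacy in this sense, because dividing $\eps$ and $\delta$ by a constant changes only the constants in Theorem~\ref{thm:up}.

We may assume that $n$ is large and that $h:=T/\eps\le n^{1/20}$. Then $\lambda\le3h$, $M\le3b/\eps\le3h$, $\gamma\le\eps/10$ and $p^2\xi\le1$. The next three lemmas are proved in Appendix~\ref{app:up}.

Fix $g,g'\in\{0,\dots,p\}$. For an offset $a$, define $e_a\in\Z^K$ by $e_a(i)=1[i\le a+g]-1[i\le a+g']$. Let $J=J_+-J_-$, where $J_+$ and $J_-$ are independent $\Bin(H,\rho)$ variables. Let $\one$ be the all-ones vector.

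\begin{lemma}\label{lem:gauss}
Let $Z\sim\mathcal N(0,\lambda p\,I_K)$ and let $a$ be a uniform offset, with $Z,J,a$ independent. Then $Z+J\one+e_a\approx Z+J\one$.
\end{lemma}

Let $\Reg(x)$ be the output law of a regular user with input $x$.

\begin{lemma}\label{lem:reg}
Suppose at least $n/2$ users run the randomizer on fixed inputs, and one more user sends a sample of $\Reg(x)$. The views for any two values of $x$ satisfy $\approx$.
\end{lemma}

Now fix the inputs of $n-1$ users. Let $[Q]$ be the law of the view when the remaining user's output has law $Q$. Let $U_r$ be the output law of a helper conditioned on the symbol $r$. It does not depend on the helper's input.

\begin{lemma}\label{lem:help}
For all $r$, $x$ and events $E$, we have $\gamma\,[U_r](E)\le O(\eps)\,[\Reg(x)](E)+O(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
A helper's output is a mixture of the laws $U_r$. Lemmas~\ref{lem:help} and~\ref{lem:reg} therefore give
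\[
[\cR(x)](E)\le e^{O(\eps)}[\Reg(x)](E)+O(\delta)\le e^{O(\eps)}[\Reg(x')](E)+O(\delta)\enspace.
\]
Privacy follows because $[\Reg(x')]\le[\cR(x')]/(1-\gamma)$ and $\gamma\le\eps/10$.

Given $\bar x$, a user's total weight has mean $\bar x/(pp')$ in either role and for every label. Its variance is therefore at most
\[
\frac1{4n}+\gamma\cdot O\left(\frac1{p^2}+\xi\right)+\frac{2\gamma\rho M^2}{K+2}=\frac1n\cdot O\left(\lambda M+\frac{TM^2}{\kappa^2}\right)\enspace.
\]
Since $TM/\kappa^2\le3T/(\eps\kappa)\le3\lambda$, this is $O(\lambda M/n)$. Summing over $N$ users gives the stated MSE. All weights are $O(M)$ in absolute value, and there are $\mathrm{poly}(n)$ possible messages.
\end{proof}

\section{Discussion}

For additive analyzers, the second message removes all dependence on $n$ from the error, but it cannot remove the dependence on $\delta$. The protocol of \cite{GKMPS} has a linear analyzer and no such dependence. So within this class, a limit of two messages in the worst case is more costly than a limit of $1+o(1)$ messages on average.

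\emph{Arbitrary analyzers.} The main open problem is to prove Theorem~\ref{thm:any} with $N=n$. Our reduction to weights does not extend to that case. A nonlinear analyzer may recognize which rare messages were sent together and subtract their noise, which no choice of weights can do.

\emph{Remaining gaps.} For $1/T\ll\eps\ll1$, our upper and lower bounds can differ by a factor of up to $O(\log T)$. We have not optimized the constants or the conditions on $n$ and $N$, and we make no claim about practical parameter sizes.

\appendix

\section{Proof of Lemma~\ref{lem:second}}\label{app:second}

Condition \eqref{eq:peruser} is preserved when $V$ increases, and $T$ is large. So we may assume $\beta:=\eps^2V\ge1$. We must show that $\beta=\Omega(\log T)$. Set
\[
\nu=\lceil140\eps q\rceil,\qquad k=\frac q{2\nu}\in\left[\frac1{560\eps},\frac1{280\eps}\right],\qquad t=\lceil V/k\rceil\enspace.
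\]
Then $k\ge170$, $V\le kt$, $t\ge280^2k$ and $280\beta\le\eps t\le1120\beta$. Since $V/n\le\eps/C$, we also have $\sqrt{V/n}\le0.01$ and $t/n\le1/48000$.

\paragraph{Blocks.} For $0\le j<\nu$, let
\[
\phi_j(r)=\int_0^r1\big[jk\le\|z\|<(j+1)k\big]\,dz\enspace.
\]
These functions are odd and nondecreasing. They satisfy $\sum_j\phi_j(r)=r$ and $\phi_j(r+q)=\phi_j(r)+2k$. For a user with input $x$, let $Z_x^j=\phi_j(s)-\phi_j(-s')$. We use three facts.
\begin{enumerate}
\item[(a)] $\sum_jZ_x^j=Y_x$ and $\sum_j|Z_x^j|=|Y_x|$.
\item[(b)] $Z_x^j\equiv\phi_j(w(y))+\phi_j(w(y'))\pmod k$.
\item[(c)] $\sum_j\mathrm{dist}(Z_x^j,k\Z)\le\min\{|Y_x|,k\}$.
\end{enumerate}
Fact (c) holds because the interval from $-s'$ to $s$ partially covers at most two of the segments $[ik,(i+1)k]$ with $i\in\Z$.

Define $m_j=\E Z_1^j-\E Z_0^j$, $u_j=\E(Z_1^j)^2$ and $v_j=n\E(Z_0^j)^2$. By (a),
\[
\sum_jm_j\ge0.98,\qquad\sum_j|m_j|\le1.02,\qquad\sum_ju_j\le2,\qquad\sum_jv_j\le V\enspace.
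\]
Let $B$ be the set of $j$ with $v_j+tu_j>k^2/1000$ or $t|m_j|>k/50$. Then
\[
|B|\le\frac{1000(V+2t)}{k^2}+\frac{51t}k\le\frac{1200t}k,\qquad\frac{|B|}\nu\le\frac{2400t}n\le\frac1{20}\enspace.
\]

\paragraph{Case 1: $\sum_{j\in B}m_j\ge1/2$.} Let
\[
\phi(r)=10\eps\Big(\sum_{j\in B}\phi_j(r)-\frac{|B|}\nu r\Big)\enspace.
\]
This function is odd, $q$-periodic and $10\eps$-Lipschitz. On $[0,q/2]$ both terms in the parentheses lie in $[0,|B|k]$, so $|\phi|\le10\eps|B|k=O(\beta)$. By Jensen's inequality,
\[
\log\E e^{X_1}-\E X_0\ge\E X_1-\E X_0\ge10\eps\,(1/2-1.02/20)\ge3\eps\enspace.
\]
Lemma~\ref{lem:tilt} applies with $D=O(\beta)$ and $\alpha^2V=100\beta$. It gives $e^{O(\beta)}\ge T/2$, as required.

\paragraph{Case 2: $\sum_{j\notin B}m_j\ge0.48$.} Let $\psi(z)=\frac k{2\pi}\sin(2\pi z/k)$. Let $S_j$ be the sum of the variables $Z^j$ of all users, and put
\[
G=\sum_{j\notin B}\psi\big(S_j-n\E Z_0^j\big)\enspace.
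\]
By (b), $G$ is a function of the view.

We first bound its mean. For $0\le i<t$, consider the user whose input changes between $P_i$ and $P_{i+1}$. Let $R_j$ be $S_j-n\E Z_0^j$ without that user's term. Then $\E R_j=im_j-\E Z_0^j$ and $\Var R_j\le tu_j+v_j$. For $j\notin B$, this gives
\[
\E R_j^2\le2(tu_j+v_j)+2t^2m_j^2\le0.0028k^2,\qquad\text{and so}\qquad0.94\le\E\psi'(R_j)\le1\enspace.
\]
By Taylor's theorem, $|\psi(R+Z)-\psi(R)-Z\psi'(R)|\le\pi Z^2/k$. The changing user is independent of $R_j$, so
\[
\E_{P_{i+1}}G-\E_{P_i}G\ge\sum_{j\notin B}m_j\E\psi'(R_j)-\frac\pi k\sum_j\Big(u_j+\frac{v_j}n\Big)\ge0.48-0.062-\frac{3\pi}k\ge\frac14\enspace.
\]
Hence $\E_{P_t}G\ge\E_{P_0}G+t/4$. Let $E$ be the event $G\ge\E_{P_0}G+t/8$.

Let $G_{-i}$ be $G$ computed without the terms of user $i$, and let $Y^{(i)}$ be that user's variable $Y$. The function $\psi$ is $1$-Lipschitz and $k$-periodic, so (c) gives $|G-G_{-i}|\le\min\{|Y^{(i)}|,k\}$. The Efron--Stein inequality \cite{BLM} yields
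\[
\Var_{P_t}G\le\sum_i\E(G-G_{-i})^2\le V+2t\le(k+2)t\enspace.
\]
By Chebyshev's inequality, $P_t(E)\ge1-64(k+2)/t\ge1/2$.

Under $P_0$, expose the users one at a time. The $i$th increment of the Doob martingale of $G$ equals that of $G-G_{-i}$. It is therefore at most $2k$ in absolute value, and its conditional variance is at most $V/n$. Freedman's inequality \cite{Freedman} gives
\[
P_0(E)\le\exp\left(-\frac{(t/8)^2}{2\,(V+2k(t/8)/3)}\right)\le e^{-t/(140k)}\le e^{-2\eps t}\enspace.
\]

Group privacy gives $1/2\le P_t(E)\le e^{\eps t}(P_0(E)+t\delta)$. Since $\eps t\ge280$, it follows that $te^{\eps t}\delta\ge1/4$. Using $t\le e^{\eps t}/\eps$, we get $e^{2\eps t}\ge\eps/(4\delta)\ge e^{T/2}$. Thus $\beta=\Omega(T)$ in this case. \qed

\section{Reductions to Weights}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
Let $\omega=2\pi/q$ and $\tau=\omega^2V/2\le0.01$. Let $\chi_x=\E e^{\mathrm i\omega(w(y)+w(y'))}$ under $\cR(x)$. On the dataset with $j$ ones, the output $A$ satisfies
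\[
\zeta_j:=\E e^{\mathrm i\omega(A-j)}=e^{\mathrm i\omega(w_0-j)}\chi_1^j\chi_0^{n-j},\qquad\mathrm{Re}\,\zeta_j\ge1-\tau\enspace.
\]
Taking $j=0$ and $j=n$ shows that $1-|\chi_x|\le2\tau/n$. Write $\chi_x=|\chi_x|e^{\mathrm i\omega\mu_x}$. Since $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$, we obtain
\[
\E\|w(y)+w(y')-\mu_x\|^2\le5V/n\enspace.
\]
The same inequality gives $|\arg\zeta_j|\le\frac\pi2\omega\sqrt V<\pi/4$. The differences of consecutive arguments lie in $(-\pi/2,\pi/2)$ and are all congruent to $\omega(\mu_1-\mu_0-1)$ modulo $2\pi$. So they are all equal, and $\|\mu_1-\mu_0-1\|\le\pi\sqrt V/n$. The weights $w-\mu_0/2$ now satisfy \eqref{eq:peruser} with $20V$ in place of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
A \emph{type} $o$ consists of an input $x_o\in\{0,1\}$ and a multiset of two messages. Let $a_o\in\Z^\Y$ be the histogram of this multiset. There are at most $L=2d^2$ types. Let $p_o$ be the probability of type $o$ for a user whose input is a uniform bit. Call $o$ \emph{frequent} if $p_o\ge\delta/(2nL)$. All sums over $o$ below are over frequent types.

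\emph{The least squares residual is large.} Choose $w$ to minimize $\sigma^2=\sum_op_or_o^2$, where $r_o=x_o-\langle w,a_o\rangle$. Let $\cR'$ be $\cR$ conditioned on producing a frequent type. On either input, $\cR'$ is within total variation distance $\delta/n$ of $\cR$. Hence $\cR'$ is $(\eps,5\delta)$-DP for $n$ users on binary inputs. It satisfies \eqref{eq:peruser} with $V=4n\sigma^2$, for any $q$. After decreasing $c$ if necessary, Proposition~\ref{prop:core} gives $\sigma^2=\Omega(\Phi/n)$. It remains to show that every analyzer for $N$ users has MSE $\Omega(N\sigma^2)$.

\emph{A shift that preserves the view.} The normal equations say that $\sum_op_or_oa_o=0$. They imply $\sum_op_or_ox_o=\sigma^2$. Put $\lambda_o=Np_o/2$ and $v_o=\sqrt Np_or_o/(8\sigma)$. Then
\[
\sum_ov_oa_o=0,\qquad\sum_o\frac{v_o^2}{\lambda_o}=\frac1{32},\qquad\sum_ov_ox_o=\frac{\sigma\sqrt N}8\enspace.
\]
The vectors $a_o$ are the columns of the unsigned incidence matrix of a multigraph with loops. The minimal dependent sets of such a matrix are the even cycles and the pairs of odd cycles that share one vertex or are joined by a path \cite{Zas}. Each supports a kernel vector with entries in $\{0,\pm1,\pm2\}$. So the kernel has a basis of at most $L$ such vectors.

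Round the coefficients of $v$ in this basis to integers. We obtain an integer kernel vector $v'$ with $\|v'-v\|_\infty\le2L$. Since $N\ge Cnd^8/\delta$ and $\sigma^2=\Omega(1/n)$,
\[
\sum_o\frac{(v_o'-v_o)^2}{\lambda_o}\le\frac{16nL^4}{N\delta}\le\frac1{32},\qquad\Big|\sum_o(v'_o-v_o)x_o\Big|\le2L^2\le\frac{\sigma\sqrt N}{16}\enspace.
\]
Therefore $\sum_o(v_o')^2/\lambda_o\le1/8$ and $\Delta:=\sum_ov_o'x_o\ge\sigma\sqrt N/16$. Set $v'_o=0$ for the other types.

\emph{The shift is hard to detect.} Take a Poisson$(N/2)$ number $N'$ of users with independent uniform input bits. Their type counts form a vector $Z$ of independent Poisson variables with means $Np_o/2$.

Let $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric bounds total variation distance, its square is subadditive over products, and its square is at most the $\chi^2$-divergence. Shifting a Poisson$(\lambda)$ variable up by one gives $\chi^2$-divergence $1/\lambda$. By the triangle inequality, a shift by an integer $j$ moves it by at most $|j|/\sqrt\lambda$ in $\mathrm{Hel}$. So $Z$ and $Z+v'$ are within total variation distance $\sqrt{1/8}<0.36$.

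The count vectors $z$ and $z+v'$ produce the same view, and their input sums differ by $\Delta$. With its coins fixed, an estimator cannot have error below $\Delta/2$ on both. Hence any estimator errs by at least $\Delta/2$ on $Z$ with probability at least $(1-0.36)/2=0.32$.

Apply this to the estimator that reads $N'$ from the view, adds $N-N'$ simulated users with input zero, and runs the given analyzer. This is possible unless $N'>N$, which has probability at most $2/N\le0.07$. So the analyzer has MSE at least $\Delta^2/16=\Omega(N\sigma^2)$.
\end{proof}

\section{Analysis of the Protocol}\label{app:up}

\subsection{The Gaussian Model}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\sigma^2=\lambda p$. The average of the coordinates of $e_a$ is $\eta=(g-g')/K$. It does not depend on $a$, and $|\eta|\le1/M$. So under both distributions, the average of the coordinates is independent of the projection orthogonal to $\one$. By basic composition, we may treat these two parts separately.

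\emph{The average.} Let $Q_z$ be the law of $\mathcal N(0,\tau^2)+J+z$, where $\tau^2=\lambda/M\ge1/(3b)$. We must show that $Q_\eta\approx Q_0$.

Since $\E J_+\le T$, we have $J_++1\le9T$ except with probability $\delta$. For $j\le9T$,
\[
\frac{\Pr[J_++1=j]}{\Pr[J_+=j]}=\frac{j(1-\rho)}{(H-j+1)\rho}\le18\kappa^2\le e^{3b}\enspace.
\]
Thus $Q_1(E)\le e^{3b}(Q_0(E)+\delta)$ for every $E$. For $\eta\in[0,1]$, the density $\varphi$ of $\mathcal N(0,\tau^2)$ satisfies
\[
\varphi(z-\eta)\le e^{\eta/(2\tau^2)}\varphi(z)^{1-\eta}\varphi(z-1)^\eta\enspace.
\]
H\"older's inequality and $\eta b\le\eps/2$ now give
\[
Q_\eta(E)\le e^{\eta/(2\tau^2)}Q_0(E)^{1-\eta}Q_1(E)^\eta\le e^{3\eps}(Q_0(E)+\delta)\enspace.
\]
The case of negative $\eta$ is symmetric. The reverse inequality follows by translating $E$.

\emph{The projection.} Let $m_a=e_a-\eta\one$ and $Y_a(z)=\langle z,m_a\rangle/\sigma^2$. The likelihood ratio is
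\[
\Lambda(z)=\E_a\exp(Y_a(z)-r_0/2),\qquad\text{where } r_0=\|m_a\|_2^2/\sigma^2\le1/\lambda\le\eps\enspace.
\]
There are $A=K-p+1\ge K/2$ offsets. Each coordinate lies in the support of $e_a$ with probability at most $|g-g'|/A$. Each of the following bounds on $Y_a=Y_a(Z)$ fails with probability $O(\delta)$.
\begin{enumerate}
\item $|\E_aY_a|\le\eps$. Indeed, $\|\E_am_a\|_2^2\le p^2(1/A-1/K)\le2p/M^2$. So $\E_aY_a$ is a centered Gaussian with variance at most $2/(M^2\lambda)\le\eps^2/(2T)$.
\item $\E_aY_a^2\le6\eps$. For $z\perp\one$, Cauchy--Schwarz gives $\E_a\langle z,m_a\rangle^2\le(p^2/A)\|z\|_2^2$. So $(\E_aY_a^2)^{1/2}$ is a $\sqrt{2/(M\lambda)}$-Lipschitz function of $Z/\sigma$, and its mean is at most $\sqrt\eps$. By Gaussian concentration \cite{BLM}, it exceeds $\sqrt\eps+\sqrt{2\eps}$ with probability at most $\delta$.
\item $\max_a|Y_a|\le7$. Split the coordinates into $M$ consecutive blocks of length $p$. By the maximal inequality for Gaussian sums, all prefix sums within all blocks are at most $2\sigma^2$ in absolute value, except with probability $2Me^{-2\lambda}\le2\delta$. Each $\langle Z,e_a\rangle$ is a signed sum of at most three such prefix sums. Also $|\eta\langle Z,\one\rangle|\le\sigma^2$ except with probability $2\delta$.
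\end{enumerate}
When all three hold, Jensen's inequality gives $\log\Lambda(Z)\ge-3\eps/2$. In the other direction, $\Lambda(Z)\le1+\E_aY_a+e^7\E_aY_a^2=1+O(\eps)$. Replacing $Z$ by $Z+m_{a'}$ changes every $Y_a$ by at most $r_0\le\eps$. So $|\log\Lambda|=O(\eps)$ with probability $1-O(\delta)$ under both distributions.
\end{proof}

\subsection{The Helpers' Noise}

Write $\mathbf u_z$ for the histogram of a single item $z$.

\begin{lemma}\label{lem:noise}
Let $W$ be the histogram of the second messages of $H$ helpers of each label. Let $a$ be an independent uniform offset. For all $(g,f)$ and $(g',f')$,
\[
W+\mathbf u_{(a+g,f)}-\mathbf u_{(a+g',f')}\approx W\enspace.
\]
\end{lemma}

\begin{proof}
Let $S=(S_0,\dots,S_K)$ count the messages in each cell. Then $W=\Sp(S)$, where $\Sp$ gives every item an independent uniform fine position. Each $S_i$ dominates $\Bin(H,1/2)$. So all $S_i\ge H/4$, except with probability $(K+1)e^{-H/8}\le\delta$.

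\emph{Fine positions.} Fix any count vector $S'$ with $S_i'\ge H/5$. At a histogram $W'$, the likelihood ratio of $\Sp(S')+\mathbf u_{(i,f)}$ to $\Sp(S'+\mathbf u_i)$ is $p'W'_{i,f}/(S_i'+1)$. Under either law, $W'_{i,f}$ is within one of a $\Bin(S_i',1/p')$ variable. Its mean is $\Omega(n^{0.1}/\eps)\ge CT/\eps^2$. By the Chernoff bound, the two laws satisfy $\approx$. Using this twice, conditionally on $S$ and $a$, gives
\[
W+\mathbf u_{(a+g,f)}-\mathbf u_{(a+g',f')}\approx\Sp(S+\mathbf u_{a+g}-\mathbf u_{a+g'})\enspace.
\]

\emph{Cells.} It remains to show that $S+\mathbf u_{a+g}-\mathbf u_{a+g'}\approx S$. The total count is fixed, so $S$ is equivalent to its vector of tail sums $(\sum_{j\ge i}S_j)_{1\le i\le K}$. Up to a constant vector, this equals $F+J\one$. Here the $F_i$ are independent copies of $\Bin(H,1/2)-H/2$ that come from the numerical labels, and $J$ comes from the labels $\pm$. Adding $\mathbf u_{a+g}-\mathbf u_{a+g'}$ adds $e_a$ to the tail sums.

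Let $\tilde F$ be the Gaussian vector $Z$ of Lemma~\ref{lem:gauss}, rounded coordinatewise to the nearest integer. Rounding commutes with integer shifts, so $\tilde F+J\one+e_a\approx\tilde F+J\one$. We finish by showing that $F\approx\tilde F$.

Let $\theta=T+\log K$. Each of $F_i$ and $\tilde F_i$ exceeds $\sqrt{\theta H}$ in absolute value with probability at most $2e^{-\theta}=2\delta/K$. For integers $|j|\le\sqrt{\theta H}$, both take the value $j$ with probability
\[
\sqrt{2/(\pi H)}\,\exp\big(-2j^2/H+O(\theta^2/H)\big)\enspace.
\]
This follows from Stirling's formula for $F_i$, and from integrating the density for $\tilde F_i$. So the coordinates are $(\eps_0,2\delta/K)$-indistinguishable with $\eps_0=O(\theta^2/H)$. By advanced composition \cite{DRV}, the vectors are $(\eps_0\sqrt{2KT}+K\eps_0(e^{\eps_0}-1),\,3\delta)$-indistinguishable. Finally,
\[
\frac{\eps_0\sqrt{KT}}\eps=O\left(\frac{T\sqrt{MT}\log^2n}{\eps\sqrt p}\right)=O\left(\frac{h^2\log^2n}{n^{0.15}}\right)=O(1)\enspace.\qedhere
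\]
\end{proof}

\subsection{Regular Users}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Call the additional user the target. Condition on the rounded inputs and roles of the other users, and on the first messages of the helpers. Except with probability $O(\delta)$, every label has at least $H$ helpers and at least $n/4$ users are regular. There are at most $5\sqrt n$ rounded values. So some $n_0\ge\sqrt n/20$ regular users share one rounded value $(g',f')$. Call them the peers.

It suffices to compare an arbitrary rounded value $(g,f)$ of the target with the value $(g',f')$, since two such comparisons can be chained. Select $H$ helpers of each label. Reveal the messages of everyone except the target, the peers and the selected helpers.

Next condition on the histogram $O$ of the offsets of the target and the peers. Its law does not depend on the target's input. Each entry has mean $\Omega(n^{0.2}/h)\ge C(T+\log n)/\eps^2$. So, except with probability $\delta$, every entry is within a factor $e^{\pm\eps}$ of its mean.

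Given $O$, the target's offset $a$ has law $O/(n_0+1)$. The remaining second messages have histogram
\[
\sum_{a'}O_{a'}\mathbf u_{(a'+g',f')}+W+\mathbf u_{(a+g,f)}-\mathbf u_{(a+g',f')}\enspace.
\]
The first term is fixed. Replacing the law of $a$ by the uniform law changes all probabilities by a factor $e^{\pm\eps}$. When the target's value is $(g',f')$, the last two terms cancel. Lemma~\ref{lem:noise} completes the proof.
\end{proof}

\subsection{Helpers}

\begin{proof}[Proof of Lemma~\ref{lem:help}]
We exchange the roles of the target and another user. Let $j$ range over the other $n-1$ users. Let $[Q;Q']_j$ be the law of the view when the target's output has law $Q$ and user $j$'s output has law $Q'$. It is symmetric in $Q$ and $Q'$.

At least $n/2$ of the other users are regular, except with probability $\delta$. Taking the expectation of $1_E$ times their number gives
\[
\frac n2\big([U_r](E)-\delta\big)\le\sum_j[U_r;\Reg(x_j)]_j(E)\enspace.
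\]
Apply Lemma~\ref{lem:reg} to user $j$ and the remaining $n-2$ users. Adding an independent sample of $U_r$ is post-processing. Together with the symmetry, this gives
\[
[U_r;\Reg(x_j)]_j(E)\le O(1)\,[\Reg(x);U_r]_j(E)+O(\delta)\enspace.
\]

Let $B$ be the set of other users who are helpers, resample their symbol, and obtain $r$. Each user belongs to $B$ independently with probability $\beta=\gamma\xi/(p+1)=\gamma T/(\eps n)$. Conditioned on belonging to $B$, a user's output has law $U_r$. Since $n\beta\le T$, we have $|B\setminus\{j\}|\le8T$ except with probability $\delta$. Using $\sum_j1[j\in B]/|B|\le1$ when $B$ is nonempty, we obtain
\[
[\Reg(x)](E)\ge\frac\beta{9T}\sum_j\big([\Reg(x);U_r]_j(E)-\delta\big)\enspace.
\]
The three inequalities combine to give $[U_r](E)\le O(T/(n\beta))\,[\Reg(x)](E)+O(\delta)$. The lemma follows because $T/(n\beta)=\eps/\gamma$.
\end{proof}

\end{document}
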